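# Limits on learning functions with bounded variation in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long showed that a univariate function with variation at most 1 can be learned from $m$ noise-free random examples with expected absolute error $1/m$, by a weighted average of two labels. We determine how much of this survives for $[0,1]$-valued functions with Hardy–Krause variation at most 1 in a fixed dimension $d\ge2$. Under the uniform distribution, the best error of an algorithm that is linear in the labels is
$$\frac1m\exp\left(\Theta\left(\sqrt{\log m\,\log\log m}\right)\right),$$
which exceeds $1/m$ by more than any power of $\log m$. Without the restriction to linear algorithms, the best error is $\Theta((\log m)^{d-1/2}/m)$. Here the lower bound holds for the uniform distribution, and a single polynomial-time algorithm meets the upper bound for every distribution. We also determine the noise-free PAC sample complexity to within a factor depending only on $d$.

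*Key words:* Prediction model, bounded variation, linear algorithms, lower bounds, sample complexity.

## 1 Introduction

In the prediction model, an algorithm sees the values of an unknown function at $m$ independent random points and is charged its absolute error at one further point. For univariate functions with variation at most 1, Long [13] obtained expected error $1/m$ under every distribution, removing a logarithmic factor from the earlier bound. His algorithm is very simple: it predicts with a linear combination, in fact an average, of the labels, using weights that depend only on the unlabeled points.

In this paper, we ask whether the rate and the simplicity can be kept when there are several variables. We use Hardy–Krause variation, for which the basic step functions are indicators of orthants. Throughout, $d\ge2$ is fixed and the labels are free of noise.

Our first result concerns linear algorithms, whose weights may be arbitrary functions of the unlabeled points. We show that, under the uniform distribution and for large $m$, every such algorithm has error at least
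$$\frac1{3m}\exp\left(\tfrac1{12}\sqrt{\ln m\,\ln\ln m}\right)$$
on the indicator of some orthant. For the uniform distribution we give a linear algorithm that matches this, on the whole class, up to the constant in the exponent. We do not prove a distribution-free upper bound for linear algorithms. Averaging algorithms do worse still: a routine argument puts their best error under the uniform distribution at $\Theta(m^{-1/d})$.

The lower bound depends on the points being random. From $m$ chosen points, sparse grid interpolation (see [6]) is linear and has $L_1$ error $O((\log m)^{2d-2}/m)$. We know of no earlier lower bound for this class that exceeds $1/m$ by more than a power of $\log m$.

The lower bound also depends on linearity. We give a nonlinear polynomial-time algorithm with error $O((\log m)^{d-1/2}/m)$ under every distribution. The general one-inclusion bound for regression [1] has the form $\gamma+\dim(\gamma)/m$, and cannot give better than $m^{-1/2}$ here, because the dimension at scale $\gamma$ is $\Omega(1/\gamma)$. Statistical work on this class, such as [7], treats noisy labels, where the rates are polynomially slower.

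Our algorithm sweeps along one coordinate and decomposes the others dyadically. We take this division of the coordinates from Nikolov's bound on the discrepancy of boxes [15], which has the same exponent $d-1/2$ and was recently proved tight [12,18,19]. In place of his vector balancing step we use two on-line learning algorithms, the second of which predicts the errors of the first. A transformation from [1] then yields a PAC algorithm.

Finally, we show that no algorithm has a better rate, even for the uniform distribution. This part rests on entropy estimates of Kashin and Temlyakov [10] for $d=2$ and of Malykhin and Temlyakov [14] for $d\ge3$. By Carl's inequality (see [6]), those estimates already limit recovery when the target is chosen after the sample points. In the prediction model the target is chosen first, and a few exact labels might identify any member of a given packing. We get around this by superposing members of the packing at geometrically decreasing scales.

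## 2 Preliminaries

Let $X=[0,1]^d$, ordered componentwise, and let $U$ be the uniform distribution on $X$. Norms of functions are taken with respect to $U$. Constants, including those hidden by asymptotic notation and the degrees of polynomial time bounds, may depend on $d$.

For $y\in X$, let $q_y(x)$ be 1 if $x\ge y$ and 0 otherwise. Let $\mathcal F_d$ be the set of functions $f:X\to[0,1]$ of the form
$$f(x)=c+\int q_y(x)\,d\nu(y),$$
where $c$ is a constant and $\nu$ is a signed measure with total variation at most 1. Apart from the convention of right-continuity, these are the $[0,1]$-valued functions whose Hardy–Krause variation, anchored at the origin, is at most 1 [2]. For $d=1$ this is the ordinary variation used in [13]. The class $\mathcal F_d$ is convex and contains every $q_y$. Giving the origin mass $f(0)$, we can also write
$$f=\int q_y\,d\nu'(y),\qquad \|\nu'\|\le2. \tag{1}$$

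A learning algorithm $A$, possibly randomized, maps examples $(x_1,f(x_1)),\dots,(x_m,f(x_m))$ to a real-valued hypothesis $h$. Define
$$M(A,f,D,m)=\mathbf E\,|h(x_0)-f(x_0)|,$$
where $x_0,\dots,x_m$ are drawn independently from $D$. We say that $A$ runs in polynomial time if, on rational inputs, $h(x_0)$ can be computed in time polynomial in the length of the examples and $x_0$.

Call $A$ *linear* if
$$h(x_0)=\lambda_0+\sum_{j=1}^m\lambda_jf(x_j),$$
where the real weights $\lambda_j$ depend only on $x_0,\dots,x_m$ and the algorithm's random choices. (The output is not truncated to $[0,1]$.) Call $A$ *averaging* if, in addition, $\lambda_0=0$ and the other weights are nonnegative and sum to 1. Long's prediction algorithm and the nearest-neighbor algorithm are both averaging.

## 3 Linear algorithms

For the lower bound, we construct a function with a small mixed derivative that equals 1 at the test point and 0 at every example.

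We start with an average of many long horizontal bumps, of equal area and different shapes, centered at $x_0$. Any other sample point typically meets only a few of them, so the value there is small. We cancel these values with vertical bumps, cancel the new errors with horizontal bumps, and continue. Alternating the direction keeps the corrections from colliding. Sums of bumps of many shapes are a standard device for mixed smoothness [6], and correcting errors along a tree is used for sparse random matrices in [9].

**Lemma 1** *Let $K=\exp\left(\frac1{12}\sqrt{\ln m\ln\ln m}\right)$, and draw $x_0,\dots,x_m$ independently and uniformly from $[0,1]^2$. With probability $1-o(1)$, there is a function $\psi$ on $[0,1]^2$ with $\int\psi=0$ and $|\psi|\le2m/K$, such that $g(x)=\int_{y\le x}\psi(y)\,dy$ satisfies*
$$g(x_0)=1,\qquad g(x_1)=\dots=g(x_m)=0 .$$

**Proof:** Assume that $m$ is large, and set
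$$p=\ln K,\qquad n=\left\lfloor\frac{\log_2m}{10}\right\rfloor,\qquad t=\left\lfloor\frac{\ln m}{20p}\right\rfloor,\qquad w=Km^{-4/5}.$$
Note that $t\to\infty$, that $K=m^{o(1)}$, and that $K$ grows faster than any power of $n$. Let $a_s=K/m$ for $0\le s<t$, and $a_s=1/(K^2m)$ for $t\le s<2t$.

*The bumps.* Let $\tau(u)=\max\{0,1-|u|\}$. For even $s$, define
$$\phi_s(u_1,u_2)=\frac1n\sum_{r=n+1}^{2n}\tau(2^ru_1)\,\tau\!\left(\frac{u_2}{2^ra_s}\right).$$
For odd $s$, exchange $u_1$ and $u_2$ on the right. The *narrow coordinate* of level $s$ is the second coordinate if $s$ is even, and the first if $s$ is odd.

We have $0\le\phi_s\le1$ and $\phi_s(0)=1$. The set $S_s$ on which $\phi_s>0$ is a union of $n$ boxes, each of area $4a_s$. It extends at most $w$ from the origin in the narrow coordinate, and at most $2^{-n}$ in either coordinate. The mixed derivative $\psi_s=\partial_1\partial_2\phi_s$ may be taken to vanish outside $S_s$, and
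$$|\psi_s|\le1/a_s,\qquad\int\psi_s=0,\qquad\phi_s(u)=\int_{v\le u}\psi_s(v)\,dv. \tag{2}$$

The indices $r$ of the boxes containing a given point are consecutive. At level 0, boxes $r$ and $r+k-1$ intersect in area $8a_02^{-k}$. So the points lying in at least $k$ boxes cover area at most $8na_02^{-k}$. Using $k^p2^{-k/2}\le(2p)^p$, we get
$$m\int\phi_0^p\le8nK\sum_{k\ge1}\left(\frac kn\right)^p2^{-k}\le24nK\left(\frac{2p}n\right)^p\le\left(\frac{2e^2p}{n}\right)^p, \tag{3}$$
where the last step uses $24n\le K=e^p$. The same bound holds for each $\phi_s$ with $s<t$.

*Paths.* A *path* of length $|\pi|=s\le2t$ is a sequence $\pi=(i_0,\dots,i_s)$ of distinct indices, with $i_0=0$, for which
$$c_\pi=(-1)^s\prod_{l=0}^{s-1}\phi_l(x_{i_{l+1}}-x_{i_l})$$
is nonzero. Write $x_\pi=x_{i_s}$. If $s\ge1$, the *parent* of $\pi$ is obtained by deleting $i_s$. We claim that the following all hold with probability $1-o(1)$.

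(a) There are at most $m^{1/10}$ paths, and none has length $2t$.

(b) Every path of length at least $t$ has $|c_\pi|\le K^{-3}$.

(c) There is no index $j\ge1$ with paths $\rho,\rho'$ (possibly equal), neither containing $j$, such that $x_j$ is within $2w$ of $x_\rho$ in the first coordinate and within $2w$ of $x_{\rho'}$ in the second.

(d) The distance from $x_0$ to the boundary of the square exceeds $2t2^{-n}$.

For (a), integrate out the points of a path from last to first. This bounds the expected number of paths of length $s$ by $\prod_{l<s}4nma_l$. For every $s$, the product is at most $(4nK)^t\le K^{3t/2}\le m^{3/40}$. For $s=2t$ it is $(16n^2/K)^t=o(1)$. Markov's inequality gives (a).

For (b), the same integration and (3) give
$$\mathbf E\sum_{|\pi|=t}|c_\pi|^p\le(2e^2p/n)^{pt}.$$
So, except with probability $e^{-pt}$, every path of length $t$ has $|c_\pi|\le(2e^3p/n)^t$. This is at most $K^{-3}$, because
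$$t\ln\frac{n}{2e^3p}=(1+o(1))\frac{\ln m\ln\ln m}{40p}=(3.6+o(1))\,p .$$
Extending a path cannot increase $|c_\pi|$, so (b) follows.

For (c), fix $j$ and condition on all the points except $x_j$. This determines the paths that do not contain $j$. If there are at most $m^{1/10}$ of them, then $j$ violates (c) with probability at most $(4wm^{1/10})^2$. Summing over $j$, the probability that (a) holds and (c) fails is at most $16K^2m^{-2/5}=o(1)$.

Finally, (d) holds with probability $1-o(1)$ because $t2^{-n}\to0$. From now on, assume (a)–(d).

*The corrections do not collide.* Let $\pi$ have length $s\ge1$ and end at $j$. Its parent does not contain $j$, and ends within $w$ of $x_j$ in the narrow coordinate of level $s-1$. Therefore (c) implies:

(∗) If a path $\rho$ does not contain $j$, then $x_\rho$ and $x_\pi$ differ by more than $2w$ in the narrow coordinate of level $s$.

We draw three conclusions. First, applying (∗) to the proper prefixes of $\pi$,
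$$\phi_{|\pi|}(x_i-x_\pi)=0\quad\text{for each index $i$ of $\pi$ other than the last.} \tag{4}$$

Second, two paths ending at the same index have lengths of the same parity. Otherwise the parent of one would violate (∗) for the other.

Third, if $\pi\ne\pi'$ have lengths of the same parity, then $x_\pi$ and $x_{\pi'}$ differ by more than $2w$ in their common narrow coordinate. To see this, take a counterexample with $|\pi|+|\pi'|$ minimal and $|\pi|\ge|\pi'|$. Then $\pi$ ends at some $j\ge1$. By (∗), $\pi'$ has a prefix $\rho$ ending at $j$. We have $\rho\neq\pi$, since $\pi'\ne\pi$ and $|\pi'|\le|\pi|$. By the second conclusion, $|\rho|$ and $|\pi|$ have the same parity. The parents of $\rho$ and $\pi$ are therefore distinct paths with lengths of the same parity. Both end within $w$ of $x_j$ in their narrow coordinate, so they form a smaller counterexample, a contradiction.

*The function.* Define
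$$\psi(y)=\sum_\pi c_\pi\,\psi_{|\pi|}(y-x_\pi).$$
By (a) and (d), each term is defined and is supported inside the square. So (2) gives $\int\psi=0$ and
$$g(x)=\sum_\pi c_\pi\,\phi_{|\pi|}(x-x_\pi).$$
By the third conclusion, at most one term of $\psi$ of each parity is nonzero at any point. Terms with $|\pi|<t$ are bounded by $m/K$. By (b), the others are bounded by $K^{-3}\cdot K^2m=m/K$. Thus $|\psi|\le2m/K$.

Every path contains the index 0, so (4) gives $g(x_0)=1$. For $j\ge1$, (4) gives
$$g(x_j)=\sum_{\pi\text{ ends at }j}c_\pi+\sum_{\pi\text{ does not contain }j}c_\pi\,\phi_{|\pi|}(x_j-x_\pi).$$
Appending $j$ to $\pi$ matches the nonzero terms of the second sum one-to-one with the terms of the first, and matched terms cancel. Hence $g(x_j)=0$. $\square$

**Theorem 2** *Let $d\ge2$. For all sufficiently large $m$ and every linear algorithm $A$, there is a $y\in X$ such that*
$$M(A,q_y,U,m)\ge\frac1{3m}\exp\left(\tfrac1{12}\sqrt{\ln m\,\ln\ln m}\right).$$

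**Proof:** Let $y=(y_1,y_2,0,\dots,0)$, with $(y_1,y_2)$ uniform on the square. Fix $x_0,\dots,x_m$ and the random choices of $A$. This fixes the weights, and the signed error on the target $q_y$ is
$$R(y)=q_y(x_0)-\lambda_0-\sum_{j=1}^m\lambda_jq_y(x_j).$$
Apply Lemma 1 to the first two coordinates of the points. When its conclusion holds,
$$\int R\psi=g(x_0)-\lambda_0\int\psi-\sum_{j=1}^m\lambda_jg(x_j)=1,$$
and so $\int|R|\ge K/(2m)$. The average of $M(A,q_y,U,m)$ over $y$ is therefore at least $(1-o(1))K/(2m)$. $\square$

Next we show that the form of this bound is correct. The algorithm repeatedly estimates a projection of its current residual from fresh examples, as in Monte Carlo methods for $L_2$ approximation (see [11]). Each round contracts the error in $L_2$, but may expand it in $L_1$, and we balance the two effects.

**Theorem 3** *There are a linear algorithm $A$ and a constant $C$ such that, for all sufficiently large $m$ and all $f\in\mathcal F_d$,*
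$$M(A,f,U,m)\le\frac1m\exp\left(C\sqrt{\ln m\,\ln\ln m}\right).$$

**Proof:** Let $H=\exp(\sqrt{\ln m\ln\ln m})$, $t=\lceil2\ln m/\ln H\rceil$ and $b=\lfloor m/t\rfloor$. Let $n$ be the largest integer with $(n+1)^d2^n\le b/H$, and put $J=(n+1)^d$.

In one variable, let $E_r$ be the operator that averages over dyadic intervals of length $2^{-r}$. Let $D_0=E_0$ and $D_r=E_r-E_{r-1}$. The $D_r$ are mutually orthogonal projections. The kernel $k_r$ of $D_r$ satisfies $\int|k_r(x,z)|\,dz=1$ and $k_r(x,x)\le2^r$. Applied to the indicator of $[y,1]$, $D_r$ gives a function with $L_1$ norm at most $2^{-r}$.

Let $P$ be the orthogonal projection $\sum_{r_1+\dots+r_d\le n}D_{r_1}\otimes\dots\otimes D_{r_d}$. Its kernel $k$ satisfies
$$\|k(x,\cdot)\|_1\le J,\qquad\|k(x,\cdot)\|_2^2=k(x,x)\le J2^n\le b/H. \tag{5}$$
Since $P$ preserves constants, the remainder $v=f-Pf$ satisfies
$$\|v\|_1\le\sup_y\|q_y-Pq_y\|_1\le\sum_{r_1+\dots+r_d>n}2^{-(r_1+\dots+r_d)}=O(J2^{-n})=O(J^2Ht/m). \tag{6}$$

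Form $t$ disjoint batches of $b$ examples. For batch $s$, define $P_sg=\frac1b\sum_ig(x_i)k(x_i,\cdot)$, where the sum is over the batch. The algorithm sets $h_0=0$ and $h_s=h_{s-1}+P_s(f-h_{s-1})$, and outputs $h_t$. It is linear.

The operators $T_s=P-P_s$ are independent. For a fixed bounded $g$, the function $P_sg$ is an average of $b$ independent functions with mean $Pg$. So (5) gives
$$\mathbf E\|T_sg\|_1\le2J\|g\|_1,\qquad\mathbf E\|T_sg\|_2^2\le\|g\|_2^2/H. \tag{7}$$
Let $e_s=Pf-h_s$. Since $Pe_{s-1}=e_{s-1}$ and $Pv=0$, we have $e_s=T_s(e_{s-1}+v)$. Therefore
$$f-h_t=T_t\cdots T_1Pf+v+\sum_{s=1}^tT_t\cdots T_sv .$$
Apply the second part of (7) to the first term, and the first part to the sum:
$$\mathbf E\|f-h_t\|_1\le H^{-t/2}+(t+1)(2J)^t\|v\|_1 .$$
Here $H^{-t/2}\le1/m$ and $t\ln(2J)=O(\sqrt{\ln m\ln\ln m})$, so the theorem follows from (6). $\square$

Negative weights are essential for Theorem 3, as the following routine comparison shows.

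**Proposition 1** *The infimum of $\sup_{f\in\mathcal F_d}M(A,f,U,m)$ over averaging algorithms $A$ is $\Theta(m^{-1/d})$.*

**Proof:** Let the target be a threshold function, with a uniformly random coordinate and threshold. For such a target, the nonzero differences $f(x_j)-f(x_0)$ all have the same sign. So the error, averaged over targets, is $\frac1d\sum_j\lambda_j\|x_j-x_0\|_1$. With probability at least $1/2$, all of these distances are at least $\frac12(2m)^{-1/d}$. This gives the lower bound.

For the upper bound, use the nearest neighbor in the maximum norm. By linearity it is enough to consider targets $q_y$. An error requires that no example lie within distance less than $\min_l|x_{0,l}-y_l|$ of $x_0$. Given $x_0$, this has probability at most $\sum_l\exp(-m|x_{0,l}-y_l|^d)$, whose integral is $O(m^{-1/d})$. $\square$

## 4 The prediction model

We now allow nonlinear algorithms and arbitrary distributions. Our algorithm first applies a linear predictor whose errors on each orthant have small Euclidean norm. By Theorem 2, their absolute sum cannot always be polylogarithmic, so a second, nonlinear, stage predicts the errors themselves. Write
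$$\Delta_k=(\lceil\log_2k\rceil+1)^{d-1}.$$

The first stage is the Widrow–Hoff rule, with its usual analysis (see [3]).

**Lemma 4** *Let $z_1,\dots,z_k\in X$ be in lexicographic order. One can compute from them, in polynomial time, a lower triangular matrix $L$ with unit diagonal such that, for every $y\in X$,*
$$\|L(q_y(z_1),\dots,q_y(z_k))^{\top}\|_2\le\Delta_k .$$

**Proof:** In each of the coordinates $2,\dots,d$, replace the points by their ranks, breaking ties by index. Consider the dyadic intervals of ranks, which form $b=\lceil\log_2k\rceil+1$ levels, and the boxes that are products of $d-1$ such intervals. Let $v_i$ be the 0-1 vector that indicates the boxes containing $z_i$. Then $\|v_i\|_2^2=\Delta_k$.

A final segment of the ranks is a disjoint union of at most $b$ dyadic intervals. So for each $y$ there are an index $s$ and a 0-1 vector $u$, with $\|u\|_2^2\le\Delta_k$, such that $q_y(z_i)=0$ for $i<s$ and $q_y(z_i)=\langle u,v_i\rangle$ for $i\ge s$.

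Given $a\in\mathbf R^k$, define $r=La$ by $w_0=0$ and
$$r_i=a_i-\langle w_{i-1},v_i\rangle,\qquad w_i=w_{i-1}+r_iv_i/\Delta_k .$$
This map is linear and lower triangular, with unit diagonal. Suppose $a_i=q_y(z_i)$ for all $i$. For $i<s$, both $r_i$ and $w_i$ vanish. For $i\ge s$, we have $r_i=\langle u-w_{i-1},v_i\rangle$, so
$$\|u-w_i\|_2^2=\|u-w_{i-1}\|_2^2-r_i^2/\Delta_k .$$
Summing gives $\|r\|_2^2\le\Delta_k\|u\|_2^2\le\Delta_k^2$. $\square$

The second stage is a version of the minimax forecaster for static experts (see [4]), with the maximum smoothed in the manner of [16]. We include a proof, since the additive term of order $\sqrt k$ in the efficient version of [4] would be too large for us.

**Lemma 5** *Let $G\subseteq\mathbf R^k$ consist of at most $N$ vectors, each with Euclidean norm at most $B$, where $N\ge2$ and $B>0$. There is a deterministic rule that computes $p_i$ from $G$ and $r_1,\dots,r_{i-1}$, such that every $r$ in the convex hull of $G$ satisfies*
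$$\sum_{i=1}^k|r_i-p_i|\le B\sqrt{2\ln N}+1 .$$
*On rational inputs, with $G$ given as a list, it runs in polynomial time.*

**Proof:** Let $\eta=\sqrt{2\ln N}/B$. For $\sigma_1,\dots,\sigma_i\in\{-1,1\}$, define
$$\Psi(\sigma_1,\dots,\sigma_i)=\frac1\eta\ln\sum_{g\in G}\ \prod_{l\le i}e^{\eta\sigma_lg_l}\prod_{l>i}\cosh(\eta g_l).$$
At step $i$, the signs $\sigma_1,\dots,\sigma_{i-1}$ have been set. Let $\Psi_\pm=\Psi(\sigma_1,\dots,\sigma_{i-1},\pm1)$. Using a fixed polynomial-time numerical procedure, compute a rational $p_i$ within $1/k$ of $(\Psi_+-\Psi_-)/2$. After seeing $r_i$, set $\sigma_i=1$ if $r_i\ge p_i$, and $\sigma_i=-1$ otherwise.

By concavity of the logarithm, $(\Psi_++\Psi_-)/2\le\Psi(\sigma_1,\dots,\sigma_{i-1})$. Hence
$$\Psi(\sigma_1,\dots,\sigma_i)\le\Psi(\sigma_1,\dots,\sigma_{i-1})+\sigma_ip_i+1/k .$$
Also, $\Psi(\sigma_1,\dots,\sigma_k)\ge\max_{g\in G}\langle\sigma,g\rangle\ge\langle\sigma,r\rangle$. Summing over $i$ and using $\cosh u\le e^{u^2/2}$,
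$$\sum_i|r_i-p_i|=\sum_i\sigma_i(r_i-p_i)\le\Psi(\emptyset)+1\le\frac{\ln N}\eta+\frac{\eta B^2}2+1 .$$
Substituting the value of $\eta$ gives the bound. $\square$

Define Algorithm $A^{\rm sweep}$ as follows. If $x_0$ occurs among the examples, it returns the known label. Otherwise:

1. List the distinct points among $x_0,\dots,x_m$ in lexicographic order as $z_1,\dots,z_k$. Say that $x_0=z_i$.
2. Compute the matrix $L$ of Lemma 4 and the set $G$ of all vectors $\pm2L(q_y(z_1),\dots,q_y(z_k))^\top$. There are at most $N=2(k+1)^d$ of them, each with norm at most $B=2\Delta_k$.
3. Compute the first $i-1$ components of $r=L(f(z_1),\dots,f(z_k))^\top$, which involve only known labels. Obtain $p_i$ from Lemma 5.
4. Output $p_i-\sum_{l<i}L_{il}f(z_l)$, truncated to $[0,1]$.

Let
$$\Lambda_k=2\Delta_k\sqrt{2\ln(2(k+1)^d)}+1 .$$
This is nondecreasing in $k$, and is $O((\log k)^{d-1/2})$.

**Lemma 6** *Let $f\in\mathcal F_d$, and take any $n$ examples of $f$. If $A^{\rm sweep}$ predicts each label from the other $n-1$ examples, the sum of its absolute errors is at most $\Lambda_n$.*

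**Proof:** Repeated points incur no error. For each remaining point, the algorithm forms the same list $z_1,\dots,z_k$, with $k\le n$, and hence the same $L$ and $G$. Its predictions therefore all come from a single run of the rule of Lemma 5. Before truncation, its absolute error at $z_i$ is $|r_i-p_i|$, and truncation cannot increase this. By (1), $r$ lies in the convex hull of $G$, so Lemma 5 applies. $\square$

**Theorem 7** *Algorithm $A^{\rm sweep}$ runs in polynomial time. For every distribution $D$ on $X$, every $f\in\mathcal F_d$ and every $m\ge2$,*
$$M(A^{\rm sweep},f,D,m)\le\frac{\Lambda_{m+1}}{m+1}=O\left(\frac{(\log m)^{d-1/2}}m\right).$$

**Proof:** The time bound follows from Lemmas 4 and 5. The points $x_0,\dots,x_m$ are exchangeable, and the algorithm ignores the order of its examples. So the expected error at $x_0$ equals the expected average of the $m+1$ errors in Lemma 6. $\square$

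## 5 The PAC model

An algorithm *$(\epsilon,\delta)$-PAC learns* $\mathcal F_d$ from $m$ examples if, for every $D$ and every $f\in\mathcal F_d$, its hypothesis satisfies $\int|h-f|\,dD\le\epsilon$ with probability at least $1-\delta$. We use the main theorem of [1], specialized to the absolute loss.

**Lemma 8 ([1])** *Suppose that a deterministic algorithm outputs $[0,1]$-valued hypotheses, ignores the order of its examples, and satisfies the conclusion of Lemma 6 for a nondecreasing sequence $\Lambda_n$. Let $m$ be a multiple of 4, and let $h_t$ be its hypothesis from the first $t$ of $m$ examples of $f$ drawn independently from $D$. Then, with probability at least $1-\delta$,*
$$\frac4{3m}\sum_{t=m/4}^{m-1}\int|h_t-f|\,dD\le C\,\frac{\Lambda_m+\ln(2/\delta)}m,$$
*where $C$ is an absolute constant.*

Apply this to $A^{\rm sweep}$, and output the mean of $h_{m/4},\dots,h_{m-1}$. Since the absolute loss is convex, we obtain the following.

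**Theorem 9** *For $0<\epsilon,\delta\le1/4$, a polynomial-time algorithm $(\epsilon,\delta)$-PAC learns $\mathcal F_d$ from*
$$O\left(\frac1\epsilon\left(\left(\log\frac1\epsilon\right)^{d-1/2}+\log\frac1\delta\right)\right)$$
*examples.*

## 6 A lower bound for all algorithms

Put $\rho_k=(\ln k)^{d-1/2}/k$. Let $\beta(u)=1+2\sum_{l\ge1}\sin(2\pi lu)/l$, and let $W$ be the set of functions
$$x\mapsto\int_X\prod_{l=1}^d\beta(x_l-y_l)\,\varphi(y)\,dy,\qquad\|\varphi\|_1\le1 .$$
Up to rescaling, this is the periodic class $\mathbf W^1_{1,\alpha}$ with $\alpha=(1,\dots,1)$. Let $\varepsilon_k$ be the infimum of the radii for which $2^k$ balls in $L_1$ can cover $W$. The next lemma is the case $r=p=1$ of a theorem of [10] for $d=2$ (see [17, (1.4)]), and of [14, Theorem 3.2] for $d\ge3$.

**Lemma 10 ([10,14])** *For $d\ge2$ and $k\ge2$, $\varepsilon_k=\Theta(\rho_k)$.*

**Lemma 11** *Let $d\ge2$. There are constants $0<c_1\le c_2$ such that, for each $k\ge2$, some set $T\subseteq\mathcal F_d$ of size $2^k$ has all its pairwise $L_1$ distances in $[c_1\rho_k,c_2\rho_k]$.*

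**Proof:** A maximal $(\varepsilon_{2k}/2)$-separated subset of $W$ has more than $2^{2k}$ elements. Cover $W$ by $2^k$ balls of radius $2\varepsilon_k$. One ball contains $2^k$ of the separated elements, and by Lemma 10 their pairwise distances are $\Theta(\rho_k)$.

It remains to map $W$ into $\mathcal F_d$. For almost all $u,v\in[0,1]$,
$$\beta(u-v)=(1-\pi+2\pi v)-2\pi u+2\pi\mathbf 1[u\ge v].$$
As a function of $u$, this is a signed mixture of unit steps with total weight at most $1+5\pi<17$. So each $g\in W$ has a version $\int q_y\,d\nu(y)$ with $\|\nu\|\le17^d$. For this version, $\frac12+g/(2\cdot17^d)$ belongs to $\mathcal F_d$. $\square$

The following lemma limits the information carried by exact labels. Geometric superposition was used for sparse recovery lower bounds in [5], and the inequality is akin to the dimension formula for self-similar measures in [8].

**Lemma 12** *Let $T\subseteq\mathcal F_d$ be finite, let $0<\eta<1$, and let $F_0,F_1,\dots$ be independent and uniform on $T$. Put $f=(1-\eta)\sum_{l\ge0}\eta^lF_l$. For any fixed $x_1,\dots,x_m$, the mutual information between $F_0$ and $Y=(f(x_1),\dots,f(x_m))$ is at most $m\ln(1/\eta)$.*

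**Proof:** Let $Z$ be an independent standard Gaussian vector in $\mathbf R^m$. For $s>0$, let $\mathcal H(s)$ be the differential entropy of $Y+sZ$. It is finite because $Y$ is bounded. It is nondecreasing because adding independent noise cannot reduce entropy.

Given $F_0$, the vector $Y$ is a translate of $\eta Y'$, where $Y'$ has the unconditional distribution of $Y$. Hence
$$I(F_0;Y+\eta sZ)=\mathcal H(\eta s)-\mathcal H(s)+m\ln(1/\eta)\le m\ln(1/\eta).$$
Now let $s\to0$, and use the lower semicontinuity of mutual information under weak convergence. $\square$

**Theorem 13** *Let $d\ge2$. There is a constant $c>0$ such that, for every $m\ge2$ and every algorithm $A$, some $f\in\mathcal F_d$ has the following property. Given $m$ examples of $f$ drawn from $U$, with probability at least $1/2$ the hypothesis of $A$ satisfies*
$$\|h-f\|_1\ge c\,\frac{(\ln m)^{d-1/2}}m .$$

**Proof:** Let $\eta=c_1/(4c_2)$ and $k=\lceil2m\log_2(1/\eta)\rceil+2$. Take $T$ from Lemma 11, and draw $f$ as in Lemma 12. Then $f$ is a convex combination of elements of $T$, so $f\in\mathcal F_d$. Moreover,
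$$\|f-F_0\|_1\le\eta c_2\rho_k=c_1\rho_k/4.$$

If $\|h-f\|_1<c_1\rho_k/4$, then $F_0$ is the unique element of $T$ closest to $h$. The sample points and the random choices of $A$ are independent of $F_0,F_1,\dots$. So Lemma 12 and Fano's inequality bound the probability of identifying $F_0$ by
$$\frac{m\ln(1/\eta)+\ln2}{k\ln2}\le\frac12 .$$
Some fixed $f$ therefore forces error at least $c_1\rho_k/4$ with probability at least $1/2$. Since $k=\Theta(m)$, the theorem follows. $\square$

Thus Theorem 7 is optimal to within a constant factor. So is Theorem 9, for small $\epsilon$ and $\delta\le1/4$. Theorem 13 accounts for its first term. For the second, use the targets $0$ and $q_{(1,\dots,1)}$, with probability $3\epsilon$ at $(1,\dots,1)$ and the rest at the origin. When every example is at the origin, the two targets give the same sample, and no hypothesis is within $\epsilon$ of both. This forces $(1-3\epsilon)^m\le2\delta$, so that $m=\Omega\left(\frac1\epsilon\log\frac1\delta\right)$.
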